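# ASYMPTOTIC LAWS FOR INVERSE REGRESSION WITH SUPERFLUOUS CHANGE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study least squares estimation of a piecewise parametric function $f$ from $Y=(\Phi f)(X)+\varepsilon$ when $m$ more change points are fitted than are present, and when kinks are not known to be kinks. The information matrix is then singular, and the normal limit of Frick, Hohage, and Munk does not apply. For kernels with $rm$ derivatives, where $r$ is the number of parameters per piece, we obtain the limit law and show that every jump is still located at rate $n^{-1/2}$. This needs finite variance and no penalty. The number $rm$ cannot be lowered. Beyond this threshold the rate is not monotone in $m$. In broken line regression, one superfluous change point makes the exponent of convergence random and asymptotically uniform on $[1/3,1/2]$, whereas three restore the rate $n^{-1/2}$.

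*Key words and phrases:* Statistical inverse problems, change point analysis, overfitting, singular information, free knot splines, Gaussian processes.

## 1 Introduction

Let the observations be
$$y_i=(\Phi f_0)(x_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad (\Phi f)(x)=\int_a^b\varphi(x,y)f(y)\,dy,\tag{1.1}$$
where $f_0$ consists of $k_0+1$ pieces from a family with $r$ parameters. Building on Boysen, Bruns, and Munk (2009), Frick, Hohage, and Munk (2014, Theorem 3.1), cited below as FHM, proved asymptotic normality of the least squares estimator.

Their theorem has two hypotheses on the signal. Exactly $k_0$ change points must be fitted, and the information matrix must be nonsingular, which means that all change points are jumps. They treat kinks by imposing continuity on the fit, and unknown $k_0$ by a penalty under subgaussian errors.

We remove both hypotheses and fit $k=k_0+m$ change points. One might expect this to ruin the rate. For a smooth kernel, splitting a jump at $\tau$ into halves at $\tau\pm h$ changes $\Phi f$ by only $O(h^2)$. An error $n^{-1/2}$ in the image is therefore compatible with an error $n^{-1/4}$ in the location. What actually happens depends on the smoothness of the kernel.

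- With $rm$ derivatives, the superfluous change points stay away from the true ones. Jumps are located at rate $n^{-1/2}$, and there is an explicit limit law that also covers kinks (Theorem 3.1). For $m=0$ and a jump function, it is the normal law of FHM.
- With one derivative fewer, the rate $n^{-1/2}$ is lost (Theorem 3.3). For broken lines we find the limit law of the resulting random exponent (Theorem 5.1(i)).
- In multiphase regression of any degree, adding two further change points restores the rate (Theorem 5.1(ii)).

The closest earlier work on locations is that of Feder. Feder (1975a) treats segmented regression with the correct number of segments, including smooth contacts. Feder (1975b) shows by example that normality fails with too many segments. For broken lines, Do, Do, and McKinley (2026) bound the prediction error of overfitted models, and locate the change points after model selection. Shen, Han, and Han (2020) show that the prediction risk of splines passes from order $n^{-1}\log\log n$ to $n^{-1}\log n$ once there are enough knots to form a local bump. Their count of knots reappears in Theorem 5.1(ii).

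Overfitted mixtures raise related questions. For these, Chen (1995) and Manole and Ho (2022) give bounds of order $n^{-1/4}$, up to logarithms. Heinrich and Kahn (2018) give minimax rates, and Le, Pham, Rinaldo, and Ho (2026) study weak limits.

Several of our tools are known. Limits described by cones go back to Chernoff (1954) and, without identifiability, to Dacunha-Castelle and Gassiat (1999). Coalescing knots are discussed by Jupp (1978), and our use of Newton interpolation follows moment comparisons such as those of Wu and Yang (2020). Divergence through nearly orthogonal directions is an idea of Hartigan (1985); see also Fukumizu (2003).

All results are for fixed $f_0$. We do not determine the rate for every $m$ beyond the threshold, and for $m\ge1$ one parity case is excluded in Assumption D.

Section 2 fixes the assumptions and Section 3 states the general results. Section 4 verifies the assumptions for several kernels, and Section 5 treats multiphase regression. The proofs are in the supplement.

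## 2 Definitions and assumptions

### 2.1 Notations

The design lies in a compact interval $I$. It has empirical measure $P_n$ and limit $P$. We write $\|\cdot\|_n$ for the norm of $L^2(P_n)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H=L^2(P)$.

The space $C^\nu=C^\nu[a,b]$ has norm $\max_{i\le\nu}\|\psi^{(i)}\|_\infty$ and dual norm $\|\cdot\|_*$. For functionals, $v_n\rightharpoonup v$ means $v_n(\psi)\to v(\psi)$ for all $\psi\in C^\nu$. Integrable functions act by integration. We put $\delta_t^{[i]}(\psi)=\psi^{(i)}(t)/i!$ and $\delta_t=\delta_t^{[0]}$.

### 2.2 Piecewise continuous parametric functions

We use the classes of FHM. Let $\Psi\subset\mathbb R^r$ be compact and convex, and let $\mathfrak f:[a,b]\times\Psi\to\mathbb R$ and $\nabla_\vartheta\mathfrak f$ be continuous. On every subinterval, distinct parameters give distinct functions and the components of the gradient are linearly independent. The class $\mathbf F_k$ consists of the functions
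$$\sum_{i=1}^{k+1}\mathfrak f(\cdot,\eta^i)\mathbf 1_{[t_{i-1},t_i)},\qquad a=t_0\le\dots\le t_{k+1}=b,\quad \eta^i\in\Psi,$$
each taken together with its list of *knots* $t_1,\dots,t_k$.

The true function has change points $\mathcal J=\{\tau_1<\dots<\tau_{k_0}\}\subset(a,b)$, with $k_0\ge1$. Its parameters $\vartheta^j\ne\vartheta^{j+1}$ are interior to $\Psi$. On its $j$-th segment put $\dot f=\nabla_\vartheta\mathfrak f(\cdot,\vartheta^j)$. Throughout, $k=k_0+m$ with $m\ge0$, and
$$g_j=\mathfrak f(\cdot,\vartheta^j)-\mathfrak f(\cdot,\vartheta^{j+1}).$$

### 2.3 Assumptions on the model

**Assumption A** (errors). The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption B** (design). The design is independent of the errors, and $P_n\to P$ weakly in probability. The measure $P$ has a density $s$ on $I$ that is bounded above and away from zero.

Put $(\Phi^*e)(y)=\langle e,\varphi(\cdot,y)\rangle$, and extend $\Phi$ to functionals by $\langle\Phi v,e\rangle=v(\Phi^*e)$. Let $\mathcal M_\nu$ be spanned by $L^1[a,b]$ and the $\delta_t^{[i]}$, where $i\le\nu$ for $t\in(a,b)$ and $i\le\nu-1$ for $t\in\{a,b\}$.

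**Assumption C($\nu$)** (operator).

1. The weak derivatives $\varphi_i=\partial_y^i\varphi$, $0\le i\le\nu$, have Borel versions whose supremum and total variation in $y$ are bounded uniformly in $x$. For each $y$, they are continuous at $(x,y)$ for almost every $x$.
2. $\Phi$ is injective on $\mathcal M_\nu$.
3. If $\nu\ge1$, there is a dense subspace $\mathcal E\subset\mathcal H$ with $\Phi^*\mathcal E\subset C^{\nu+1}$ such that no $\delta_t^{[\nu+1]}$, $t\in(a,b)$, agrees on $\Phi^*\mathcal E$ with an element of $\mathcal M_\nu$.

By part 1, the maps $y\mapsto\varphi_i(\cdot,y)\in\mathcal H$ are continuous, so $\Phi^*:\mathcal H\to C^\nu$ is compact. Hence
$$v_n\rightharpoonup v\quad\text{implies}\quad \sup_n\|v_n\|_*<\infty\ \text{ and }\ \|\Phi v_n-\Phi v\|\to0.\tag{2.1}$$

**Assumption D** (pieces). There are integers $q_j\ge0$ and numbers $\gamma_j\neq0$ with $g_j(y)=(\gamma_j+o(1))(y-\tau_j)^{q_j}$ as $y\to\tau_j$. If $m\ge1$, we also require the following.

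1. $\mathfrak f$ is $C^{r+1}$, and for every $y$ the map $\vartheta\mapsto(\partial_y^i\mathfrak f(y,\vartheta))_{0\le i<r}$ is injective with nonsingular Jacobian.
2. Either $r$ is even or all $q_j$ are even.

Jumps have $q_j=0$, and part 1 forces $q_j<r$. Assumption D covers all step functions, all piecewise linear and piecewise cubic functions, and piecewise polynomial jump functions of any degree.

## 3 Estimate and asymptotic results

### 3.1 An upper bound on the number of change points

**Estimate.** Let $\hat f_n\in\mathbf F_k$ be measurable and minimize $\|Y-\Phi f\|_n^2$ up to $o_P(n^{-1})$. Let $\hat\tau_j$ be a knot nearest to $\tau_j$, and let $\hat\vartheta_j^-,\hat\vartheta_j^+$ be the fitted parameters to its left and right. Put
$$E_n=\max_j|\hat\tau_j-\tau_j|,\qquad G_n=n\big(\|Y-\Phi f_0\|_n^2-\|Y-\Phi\hat f_n\|_n^2\big).$$

**The limit problem.** A *configuration* is a map $\ell:[a,b]\to\{0,1,\dots\}$ with sum $m$. It records where the superfluous knots accumulate. Its *nodes* are $a$, $b$, the points of $\mathcal J$, and the other points with $\ell>0$, which we call *free*. Set
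$$N(t)=\begin{cases}r\ell(t),&t\in\mathcal J,\\ r\ell(t)-1,&t\in\{a,b\},\\ r(\ell(t)-1)-1,&t\text{ free}.\end{cases}$$
Let $\mathcal C_\ell$ consist of the functionals
$$v=\dot f^\top\beta+\sum_{t\text{ node}}\sum_{i=0}^{N(t)}c_{t,i}\delta_t^{[i]},\qquad \gamma_jc_{\tau_j,N(\tau_j)}\ge0\ \text{ if $q_j$ is odd},\tag{3.1}$$
where $\beta:[a,b]\to\mathbb R^r$ is constant between consecutive nodes. Put $\mathcal C=\bigcup_\ell\mathcal C_\ell\subset\mathcal M_{rm}$.

Let $W$ be the centred Gaussian process with covariance $\sigma^2\langle\varphi(\cdot,y),\varphi(\cdot,y')\rangle$. Under C($\nu$) it has $C^\nu$ paths (Lemma S1.5). Define
$$M(v)=2v(W)-\|\Phi v\|^2 .$$

**Theorem 3.1.** *Let Assumptions A, B, C($\nu$) and D hold with $\nu=rm$. Almost surely, $M$ has a unique maximizer $\hat v$ on $\mathcal C$, and every $\ell$ with $\hat v\in\mathcal C_\ell$ vanishes on $\mathcal J$. Let $\hat\beta$ and $\hat c_{t,i}$ be the coefficients of $\hat v$. The distance from $\mathcal J$ to the knots other than the $\hat\tau_j$ is bounded away from zero in probability, and:*

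*(i) jointly in $j$,*
$$\sqrt n\Big(\frac{\gamma_j(\hat\tau_j-\tau_j)^{q_j+1}}{q_j+1},\ \hat\vartheta_j^--\vartheta^j,\ \hat\vartheta_j^+-\vartheta^{j+1}\Big)\xrightarrow{\mathcal D}\big(\hat c_{\tau_j,0},\ \hat\beta(\tau_j-),\ \hat\beta(\tau_j+)\big);$$

*(ii) $\hat\tau_j-\tau_j=O_P(n^{-1/(2q_j+2)})$, which is $O_P(n^{-1/2})$ at every jump;*

*(iii) $\|\hat f_n-f_0\|_{L^p}=O_P(n^{-1/(2p\max(\nu,1))})$ for $1\le p<\infty$;*

*(iv) $\|\Phi\hat f_n-\Phi f_0\|_\infty=O_P(n^{-1/2})$ and $G_n\xrightarrow{\mathcal D}M(\hat v)$.*

If $m=0$ and all $q_j=0$, then $\mathcal C$ is the linear tangent space and (i) is the normal law of FHM. If $m=0$ and a piecewise linear $f_0$ has exactly one kink, at $\tau_j$, then $\sqrt n(\hat\tau_j-\tau_j)^2$ tends to the positive part of a normal variable.

The knots $\hat\tau_j$ can be recognized from the fit alone.

**Corollary 3.2.** *In the setting of Theorem 3.1, retain a fitted knot $t_i$ if*
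$$\min\big(t_i-t_{i-1},\ t_{i+1}-t_i,\ |\eta^{i+1}-\eta^i|\big)\ge1/\log n .$$
*With probability tending to one, the retained knots are exactly $\hat\tau_1,\dots,\hat\tau_{k_0}$. For a jump function, these knots and their adjacent parameters estimate all parameters of $f_0$ at rate $n^{-1/2}$.*

### 3.2 The smoothness threshold

A convolution kernel $\varphi(x,y)=\phi(x-y)$ has *order* $d$ if $\phi$ is smooth up to $0$ from either side and $\phi^{(d)}$ is its first derivative with a jump at $0$. A convolution kernel is *determining* if no nonzero distribution $v$ supported in $[a,b]$ has $\phi*v=0$ on the interior of $I$. Determining kernels of order $d$ satisfy C($\nu$) for $\nu\le d$ (Proposition 4.1), so Theorem 3.1 applies when $rm\le d$. This range is exact.

**Theorem 3.3.** *Let the kernel be determining and of order $d$, with $[a,b]\subset I$. Let $f_0$ be a jump function and let A, B and D hold.*

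*(i) If $rm>d$, then $G_n\to\infty$ in probability.*

*(ii) If $rm=d+1$, then $\sqrt nE_n\to\infty$ in probability.*

## 4 Injectivity for some classes of integral operators

Assumption C(0) asks for bounded variation where FHM ask for a Lipschitz mapping property. It holds for the kernels of their Theorems 4.2–4.4, which have bounded variation and are shown there to be injective on measures. Higher orders are covered by the next result.

**Proposition 4.1.**

*(a) A determining convolution kernel satisfies C($\nu$) for all $\nu$ if it is smooth, and for $\nu\le d$ if it has order $d$.*

*(b) Every nonzero real analytic $\phi\in L^2(\mathbb R)$ is determining. So are $x_+^d$ and $e^{-|x|}$ if $[a,b]$ lies in the interior of $I$.*

*(c) Let $a>0$, and let $\phi$ be real analytic on $\mathbb R$ with Taylor coefficients $\alpha_j$ at $0$. If $\sum_{j\ge1:\,\alpha_j\ne0}1/j=\infty$, then $\phi(xy)$ satisfies C($\nu$) for all $\nu$.*

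Thus Gaussian deconvolution and the rheological model of FHM tolerate any fixed number of superfluous change points. For step functions under the Laplace kernel in (b), one superfluous change point preserves the rate and two destroy it.

## 5 Example: inverse multiphase regression

Let $f_0$ be a step function and $\varphi(x,y)=(x-y)_+^d/d!$. Then $\Phi f_0$ is a spline of degree $d+1$. The case $d=0$ is broken line regression, with the kernel used in the first simulation of FHM. By Section 3, $E_n=O_P(n^{-1/2})$ holds for $m\le d$ and fails for $m=d+1$.

**Theorem 5.1.** *Let $I=[0,1]$, $0<a<b<1$ and $x_i=i/n$, and let the errors be Gaussian.*

*(i) If $d=0$ and $m=1$, then $-\log E_n/\log n$ converges in distribution to the uniform law on $[1/3,1/2]$.*

*(ii) For every $d\ge0$, if $m=d+3$, then $E_n=O_P(n^{-1/2})$.*

In (i), the extra knot joins a true change point and fits the noise next to it, at a scale that is uniform on the logarithmic axis. In (ii), the extra knots suffice to form a B-spline of their own. They gain more by doing so, and they do it away from the true change points.

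---

## Supplementary Material

## S1 Proofs of Theorem 3.1 and Corollary 3.2

We first identify $\mathcal C$ as the set of rescaled limits of $\mathbf F_k-f_0$. We then study the limit problem and transfer the result to the estimator.

### S1.1 Some technical lemmata

A function $u$ has *pattern* $(N,\varsigma)$ on a compact interval $J$, where $\varsigma=\pm1$, if $\varsigma u\omega\ge0$ a.e. for a monic polynomial $\omega$ of degree $N$ with all zeros in $J$. Equivalently, $u$ alternates weakly in sign on $N+1$ consecutive, possibly degenerate, intervals and ends with sign $\varsigma$. We say "pattern $N$" when the sign is immaterial. The following rules hold.

- **(P1)** Pattern $N$ implies pattern $(N+1,\varsigma)$ for both signs. To see this, add an endpoint of $J$ as a zero.
- **(P2)** If $u$ is absolutely continuous and $u'$ has pattern $(N,\varsigma)$, then $u$ has pattern $(N+1,\varsigma)$. Indeed, $u$ crosses zero at most once on each interval of monotonicity.
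- **(P3)** Attaching an interval with pattern $N'$ raises $N$ by $N'+1$. The sign is unchanged for attachment on the left, and is multiplied by $(-1)^{N'+1}$ for attachment on the right. This follows from (P1) by multiplying the polynomials.

Let $m\ge1$. By Assumption D and compactness, the first $r$ derivatives, of orders $0,\dots,r-1$, of $\mathfrak f(\cdot,\eta)-\mathfrak f(\cdot,\eta')$ have maximum modulus at least $2c|\eta-\eta'|$ at every point. Their Lipschitz constants are $O(|\eta-\eta'|)$. So on every interval shorter than some fixed $h_0$ there is a $p<r$ with
$$|\partial_y^p\mathfrak f(y,\eta)-\partial_y^p\mathfrak f(y,\eta')|\ge c|\eta-\eta'|\quad\text{throughout the interval}.\tag{S1.1}$$
By (P2) and (P1), the difference has pattern $r-1$ there.

**Lemma S1.1.** *Let $m\ge1$. On all sufficiently short intervals containing $\tau_j$, uniformly in $\eta$, the function $u=\mathfrak f(\cdot,\eta)-f_0$ has pattern $r$. If $q_j$ is odd, it has pattern $(r,\operatorname{sgn}\gamma_j)$.*

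*Proof.* Write $q=q_j$ and $\varsigma=\operatorname{sgn}\gamma_j$. The jump of $u^{(q)}$ at $\tau_j$ is $q!\gamma_j$, and the lower derivatives are continuous. So one of $\varsigma u^{(q)}(\tau_j+)$ and $-\varsigma u^{(q)}(\tau_j-)$ is at least $q!|\gamma_j|/2$.

In the first case, $u^{(q)}$ has sign $\varsigma$ on the right of $\tau_j$. By (S1.1), some $u^{(p)}$ with $p<r$ has one sign on the left. Put $i=\min(p,q)$. By (P2) and (P3), $u^{(i)}$ has pattern $(p+q-2i+1,\varsigma)$. Hence $u$ has pattern $(\max(p,q)+1,\varsigma)$, and therefore $(r,\varsigma)$.

In the second case, reflection gives pattern $(r,(-1)^{q+r+1}\varsigma)$. If $q$ is odd, then $r$ is even and this sign is $\varsigma$. □

**Lemma S1.2.** *(a) There is a $K$ with $\|f-f_0\|_*\le K\|\Phi(f-f_0)\|$ for all $f\in\mathbf F_k$.*

*(b) Let $f_n\in\mathbf F_k$, $\lambda_n\to\infty$ and $\lambda_n\|\Phi(f_n-f_0)\|=O(1)$. Along a subsequence there is a configuration $\ell$ such that $\ell(t)+\mathbf 1_{\mathcal J}(t)$ knots tend to each $t$, and*
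$$\lambda_n(f_n-f_0)\rightharpoonup v\in\mathcal C_\ell,\qquad \|f_n-f_0\|_{L^1}=O\big(\lambda_n^{-1/(1+\max_tN(t))}\big).$$
*If $\ell(\tau_j)=0$ and $t_n$ is the knot tending to $\tau_j$, then $\lambda_n\int_{\tau_j}^{t_n}g_j\to c_{\tau_j,0}$. The errors of its two adjacent parameters, multiplied by $\lambda_n$, tend to $\beta(\tau_j\pm)$.*

*Proof.* Let $\|\Phi(f_n-f_0)\|\to0$, and pass to a subsequence along which all knots and parameters converge. By injectivity the limit function is $f_0$. Call a piece *long* if its limiting length is positive, and *short* otherwise.

The parameter of a long piece tends to that of every true segment which its limit overlaps. So no $\tau_j$ is interior to such a limit, and each $\tau_j$ attracts a knot. This defines $\ell$. The long pieces correspond to the intervals between consecutive nodes.

Obtain $\tilde f_n$ from $f_n$ by replacing the parameters of the long pieces by their limits. Then $\tilde f_n-f_0=\sum_tu_{t,n}$. Here $u_{t,n}$ lives on the convex hull $J_{t,n}$ of the knots tending to $t$, together with $t$ itself if $t$ is not free.

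We claim that $u_{t,n}$ has pattern $N(t)$, with sign $\operatorname{sgn}\gamma_j$ if $t=\tau_j$ and $q_j$ is odd. Pattern $-1$ means $u_{t,n}=0$. There are three cases.

- If $t\notin\mathcal J$, then $J_{t,n}$ consists of $(N(t)+1)/r$ short pieces of pattern $r-1$. Apply (P3).
- Suppose $t=\tau_j$ and all its knots lie on one side. Between $\tau_j$ and the nearest knot, $u_{t,n}$ equals $g_j$ if they lie on the right and $-g_j$ if they lie on the left. It has one sign there, namely $\operatorname{sgn}\gamma_j$ for odd $q_j$. Attach the $\ell(t)$ short pieces by (P3).
- Otherwise $\tau_j$ lies in a short piece. Apply Lemma S1.1 and attach the other $\ell(t)-1$ short pieces.

The attachments preserve the sign when $r$ is even, which proves the claim.

Let $z_1,\dots,z_N$ be the zeros for this pattern. Put $\omega_i=\prod_{l\le i}(y-z_l)$ and $c_{t,i,n}=\int u_{t,n}\omega_i$. Newton's formula reads
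$$\psi(y)=\sum_{i<N}\psi[z_1,\dots,z_{i+1}]\,\omega_i(y)+\psi[z_1,\dots,z_N,y]\,\omega_N(y).$$
Since $u_{t,n}\omega_N$ has one sign, the mean value theorems give
$$\int u_{t,n}\psi=\sum_{i\le N}c_{t,i,n}\,\psi^{(i)}(\xi_i)/i!\qquad\text{for some }\xi_i\in J_{t,n}.\tag{S1.2}$$
Moreover, $c_{t,N,n}$ is zero or has the sign of the pattern.

Collect the $c_{t,i,n}$ and the parameter errors of the long pieces in a vector $\mathbf c_n$. If $\mathbf c_n=0$, then $f_n=f_0$. Suppose $\lambda_n>0$ and $\lambda_n\mathbf c_n\to\mathbf c$. Then (S1.2) and differentiation of the long pieces show that $\lambda_n(f_n-f_0)\rightharpoonup v$, where $v\in\mathcal C_\ell$ has coefficients $\mathbf c$.

Take first $\lambda_n=1/|\mathbf c_n|$. Every subsequential limit $v$ is nonzero, so $\Phi v\ne0$. By (2.1),
$$\|f_n-f_0\|_*=O(|\mathbf c_n|),\qquad |\mathbf c_n|=O(\|\Phi(f_n-f_0)\|).$$
If (a) failed, there would be a sequence with $\|\Phi(f_n-f_0)\|=o(\|f_n-f_0\|_*)$ and $f_n\ne f_0$. Since $\mathbf F_k$ is bounded, this contradicts the last display.

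In (b), $\lambda_n\mathbf c_n$ is bounded, and a convergent subsequence gives the stated limits. For the $L^1$ bound, remove the $\epsilon$-neighbourhoods of the $z_l$. This gives $\|u_{t,n}\|_{L^1}\le C\epsilon+\epsilon^{-N}|c_{t,N,n}|$. Now take $\epsilon=\lambda_n^{-1/(N+1)}$. □

### S1.2 The limit cone

Let $m\ge1$, and fix a node $t$ and an integer $p\ge1$. For small $h\ne0$ with $t+h\in(a,b)$, cut the interval between $t$ and $t+h$ into $p$ equal parts. Let $U_h$ consist of the functions $\dot f^\top\beta$ with $\beta$ constant on each part and zero elsewhere. Put $U_h^+=U_h+\mathbb R\delta_t$.

**Lemma S1.3.** *Either space, of dimension $N+1$ say, contains elements $e_{0,h},\dots,e_{N,h}$ with the following properties as $h\to0$ from either side. Here $\kappa$ and $\kappa'$ are positive constants.*

*(a) $(e_{i,h}-\delta_t^{[i]})(\psi)=o(|h|^{N-i})$ for $\psi\in C^N$.*

*(b) $h^{-1}(e_{N,h}-\delta_t^{[N]})(\psi)\to\kappa\,\delta_t^{[N+1]}(\psi)$ for $\psi\in C^{N+1}$.*

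*(c) In $U_h^+$, the mass of $e_{i,h}$ at $t$ is $O(|h|^{-i})$, and that of $e_{N,h}$ is $(\kappa'+o(1))(-h)^{-N}$.*

*Proof.* Substitute $y=t+hz$. By Assumption D, the components of $\dot f$ have a nonzero Wronskian. The rescaled spaces of measures on $[0,1]$ therefore have bases converging in total variation to a basis of a space $U_0$. This space consists of the piecewise polynomials of degree less than $r$, with $\delta_0$ added in the second case.

Each $\mu\in U_0$ admits a monic $\omega$ of degree $N$, with zeros $z_l\in[0,1]$, such that $\omega\mu$ has one sign. In the second case we take $z_1=0$. If $\mu$ annihilates the polynomials of degree at most $N$, then $\omega\mu=0$, and so $\mu=0$.

Hence for small $h$ the rescaled spaces contain elements $\mu_{i,h}\to\mu_i$ with $\int z^l\,d\mu_{i,h}=\mathbf 1\{l=i\}$ for $l\le N$. Put $e_{i,h}(\psi)=h^{-i}\int\psi(t+hz)\,d\mu_{i,h}$. Taylor's formula gives (a), and gives (b) with $\kappa=\int z^{N+1}d\mu_N$.

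For $\mu=\mu_N$, the measure $\pi=\omega\mu_N$ is an absolutely continuous probability measure. Thus $\kappa=\sum_lz_l+\int z\,d\pi>0$. In the second case, with $\tilde\omega=\omega/z$,
$$0=\int\tilde\omega\,d\mu_N=\tilde\omega(0)\mu_N\{0\}+\int z^{-1}d\pi .$$
So $(-1)^N\mu_N\{0\}>0$, which gives (c). □

Given $v\in\mathcal C_\ell$, put $N'(t)=N(t)-1$ if $t=\tau_j$, $q_j$ is odd and $c_{t,N(t)}=0$. Otherwise put $N'(t)=N(t)$.

To *spread* a node $t$, replace each $\delta_t^{[i]}$, $i\le N'(t)$, by $e_{i,h}$. Use $p=\ell(t)$ parts, or $p=\ell(t)-1$ at a free node, and do nothing if $p=0$. Use $U_h^+$ if $t\in\mathcal J$ and $N'(t)=N(t)$, and $U_h$ otherwise.

The result $v_h$ belongs to $\mathcal C$ for small $h$, with the $\ell(t)$ knots now at distinct free nodes. The sign condition in (3.1) follows from (c), because $N(\tau_j)$ is even when $q_j$ is odd. By (a), $v_h\rightharpoonup v$.

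Call $v\in\mathcal C_\ell$ *simple* if $\ell$ has $m$ distinct free nodes.

**Lemma S1.4.** *Every element of $\mathcal C$ is a limit of simple elements. Every simple $v$ is the limit, on continuous test functions, of $\sqrt n(f_n-f_0)$ for some $f_n\in\mathbf F_k$. The set $\mathcal C$ is sequentially closed under $\rightharpoonup$, and $\|v\|_*\le K\|\Phi v\|$ on $\mathcal C$.*

*Proof.* For the first claim, spread all nodes. For the second, add $\beta/\sqrt n$ to the parameters and move $\tau_j$ to a point $t_n\to\tau_j$ with $\sqrt n\int_{\tau_j}^{t_n}g_j=c_{\tau_j,0}$. The sign condition makes this possible. The norm bound follows from Lemma S1.2(a) by passing to the limit.

Let $v_i\in\mathcal C$ and $v_i\rightharpoonup v$. Choose $u_i=\lambda_i(f_i-f_0)$ with $\lambda_i\ge i$, $\|\Phi(u_i-v_i)\|\le1$ and $|(u_i-v_i)(y^l)|\le1/i$ for $l\le i$. By Lemma S1.2(b), a subsequence tends to an element of $\mathcal C$. It agrees with $v$ on polynomials, so it equals $v$. □

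### S1.3 The noise process

By passing to subsequences and conditioning, we may assume that the design is deterministic and $P_n\to P$. Put $W_n=n^{-1/2}\sum_l\varepsilon_l\varphi(x_l,\cdot)$. For $u\in L^1$, the bound $|u(\psi)|\le\|u\|_*\max_{i\le\nu}\|\psi^{(i)}\|_\infty$ extends by smoothing to functions $\psi$ with bounded weak derivatives.

**Lemma S1.5.** *Under part 1 of C($\nu$), $W$ has $C^\nu$ paths, and $(W_n^{(i)})_{i\le\nu}$ converges weakly to $(W^{(i)})_{i\le\nu}$ in the supremum norm. Uniformly in $u\in L^1$,*
$$\|\Phi u\|_n^2=\|\Phi u\|^2+o(1)\|u\|_*^2 .$$

*Proof.* Let $y_n\to y$ and $y_n'\to y'$. By the extended continuous mapping theorem,
$$\int\varphi_i(x,y_n)\varphi_{i'}(x,y_n')\,dP_n\to\langle\varphi_i(\cdot,y),\varphi_{i'}(\cdot,y')\rangle.$$
So the covariance kernels and their mixed derivatives converge uniformly. Applying $u$ in each variable gives the last claim.

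For a finite measure $Q$, the $Q$-integral of the variation of $\varphi_i(x,\cdot)$ on $[a,y]$ is monotone in $y$. Its increments dominate the $L^1(Q)$ distances between the functions $\varphi_i(\cdot,y)$. These functions therefore have $L^2(Q)$ covering numbers at most $1+CQ(I)\epsilon^{-2}$.

With $Q=n^{-1}\sum_l\varepsilon_l^2\delta_{x_l}$, the random entropy integral over $[0,\delta_n]$ tends to zero in probability whenever $\delta_n\to0$. The envelopes $C|\varepsilon_l|/\sqrt n$ satisfy Lindeberg's condition, and the covariances converge uniformly to a continuous limit. By Theorem 2.11.1 of van der Vaart and Wellner (1996), these three facts give weak convergence to a Gaussian limit with continuous paths. □

The map $\Phi v\mapsto v(W)$ extends to a linear Gaussian process $Z$ on the closure of the range of $\Phi$, with $\operatorname{Var}Z(e)=\sigma^2\|e\|^2$. We use the following fact.

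**(Z)** *If $w_i\to0$ weakly and $\|w_i\|\to1$, then almost surely $Z(w_i)$ is unbounded above and below.*

Indeed, by Gram–Schmidt, a subsequence has summable distances from an orthonormal sequence.

### S1.4 The limit problem

**Proposition S1.6.** *Almost surely, $M$ has a unique maximizer $\hat v$ on $\mathcal C$, and $\hat v\notin\mathcal C_\ell$ for every $\ell$ that is positive at a point of $\mathcal J$.*

*Proof.* By Lemma S1.4, the closed balls of $\mathcal C$ are compact metrizable in the weak-$*$ topology, and $M(v)\to-\infty$ as $\|v\|_*\to\infty$. By (2.1), $M$ is continuous on these balls. So a maximizer exists.

A continuous Gaussian process on a compact metric space with nondegenerate increments has almost surely only one maximizer (Kim and Pollard, 1990, Lemma 2.6). Since $\Phi$ is injective, this applies to each ball and gives uniqueness.

*Step 1: first order conditions.* Suppose $\hat v\in\mathcal C_\ell$ with $\ell(\tau)\ge1$ for some $\tau\in\mathcal J$. Put $R=W-\Phi^*\Phi\hat v$. Optimality means
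$$2(v-\hat v)(R)\le\|\Phi(v-\hat v)\|^2,\qquad v\in\mathcal C.\tag{S1.3}$$
Let $\mathcal L$ be the linear space given by (3.1) with $N'$ in place of $N$ and no sign conditions. A neighbourhood of $\hat v$ in $\mathcal L$ lies in $\mathcal C$. So $\hat v$ is the maximizer $v_{\mathcal L}$ of $M$ on $\mathcal L$, and $\mathcal L$ annihilates $R$. In particular, $R^{(i)}(t)=0$ for $i\le N'(t)$.

For $t=\tau$ or $t$ free, let $\lambda_t=c_{t,N'(t)}$ if $N'(t)\ge0$. If $N'(t)=-1$, then $t$ is free, and we let $\lambda_t=\dot f(t)^\top(\beta(t-)-\beta(t+))$.

Move a free node from $t$ to $t+h$, keeping all coefficients. The derivative at $h=0$ is
$$\dot f(t)^\top(\beta(t-)-\beta(t+))\,\delta_t+\sum_i(i+1)c_{t,i}\delta_t^{[i+1]}.$$
By (S1.3), used for both signs of $h$, it annihilates $R$. Hence
$$\lambda_t\,R^{(N'(t)+1)}(t)=0.\tag{S1.4}$$
Next spread $\tau$, and put $\zeta_h=e_{N'(\tau),h}-\delta_\tau^{[N'(\tau)]}$. By Lemma S1.3(a),
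$$h^{-1}(v_h-\hat v-\lambda_\tau\zeta_h)\rightharpoonup0.\tag{S1.5}$$
If $N'(\tau)<\nu$, Lemma S1.3(b) shows that (S1.4) also holds at $t=\tau$.

*Step 2: the case $N'(\tau)<\nu$.* With $p$ free nodes, (S1.4) gives $p+1$ equations. Fix the discrete data of $\mathcal L$, for which there are finitely many choices. The free nodes $\mathbf t$ then range over an open subset of $\mathbb R^p$. Fix also one of the two factors in each equation. Evaluated at $v_{\mathcal L(\mathbf t)}$ and its residual, these factors form a Gaussian field $F(\mathbf t)\in\mathbb R^{p+1}$.

The field has $C^1$ paths. Indeed, free nodes have $\ell(t)\le m-1$, so $N(t)+2\le\nu$.

Its covariance is nonsingular. The chosen $\lambda_t$ are linearly independent functionals of the nondegenerate Gaussian vector $v_{\mathcal L}$. Let $\Pi$ be the orthogonal projection onto $\Phi\mathcal L$. Up to constants, the other coordinates are $Z((1-\Pi)\Phi\delta_t^{[N'(t)+1]})$. They are independent of $v_{\mathcal L}$. They are jointly nondegenerate by injectivity, because the $\delta_t^{[N'(t)+1]}$ are linearly independent modulo $\mathcal L$.

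By Bulinskaya's lemma, a $C^1$ Gaussian field from an open subset of $\mathbb R^p$ to $\mathbb R^{p+1}$ with nonsingular covariance almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11). So this case has probability zero.

*Step 3: the case $N'(\tau)=\nu$.* Now $\ell(\tau)=m$. So $\mathcal L$ is one of finitely many deterministic spaces, and $\lambda_\tau\ne0$ almost surely. Put $w_h=\Phi\zeta_h$, which tends to zero by (2.1). Along any fixed sequence $h\to0$, (S1.3) and (S1.5) give
$$\lambda_\tau Z((1-\Pi)w_h)\le o(|h|+\|w_h\|).\tag{S1.6}$$
By Lemma S1.3(b), $\langle w_h/h,e\rangle\to\kappa\delta_\tau^{[\nu+1]}(\Phi^*e)$ for $e\in\mathcal E$.

If $\|w_h/h\|\to\infty$ along some sequence, then $w_h/\|w_h\|\to0$ weakly along it. By (Z), the event (S1.6) has probability zero.

Otherwise $w_h/h$ converges weakly to some $w$, and $(1-\Pi)w\ne0$ by part 3 of C($\nu$). By Mazur's lemma, convex combinations from the tails of a sequence $w_h/h$ converge to $w$ in norm. Their images under $Z$ converge almost surely along a subsequence. Using $h\downarrow0$ and then $h\uparrow0$ in (S1.6), we obtain $Z((1-\Pi)w)=0$. This too has probability zero. □

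### S1.5 Convergence of the estimator

*Proof of Theorem 3.1.* Put $M_n(u)=2u(W_n)-\|\Phi u\|_n^2$. Then $\hat u_n=\sqrt n(\hat f_n-f_0)$ maximizes $M_n$ on $\sqrt n(\mathbf F_k-f_0)$ up to $o_P(1)$, and $G_n=M_n(\hat u_n)$.

By the almost sure representation theorem (van der Vaart and Wellner, 1996, 1.10.4–1.10.5), we may assume that $W_n$ and the optimization error converge almost surely. Fix an outcome for which Proposition S1.6 also holds. Then
$$|M_n(u)-M(u)|\le o(1)(\|u\|_*+\|u\|_*^2).\tag{S1.7}$$
Since $M_n(\hat u_n)\ge-o(1)$, Lemma S1.2(a) shows that $\|\Phi\hat u_n\|$ and $\|\hat u_n\|_*$ are bounded. Testing against $\varphi(x,\cdot)$ gives the first part of (iv).

By Lemma S1.2(b), each subsequence has a further one with a limiting configuration $\ell$ and $\hat u_n\rightharpoonup v\in\mathcal C_\ell$. Along it, $G_n\to M(v)$. By Lemma S1.4 and (S1.7), $M(v)\ge M(v')$ for all simple $v'$, and hence for all $v'\in\mathcal C$. So $v=\hat v$, and $\ell$ vanishes on $\mathcal J$.

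Thus exactly one knot tends to each $\tau_j$, which proves the separation claim. The rest of Lemma S1.2(b) gives (i) and (ii). It also gives (iii) for $p=1$, since now $1+\max_tN(t)\le\max(\nu,1)$. The other values of $p$ follow because $\mathbf F_k$ is uniformly bounded. □

*Proof of Corollary 3.2.* We work along the same subsequences. At $\hat\tau_j$ the three quantities have positive limits, so this knot is retained.

Any other knot tends to a point outside $\mathcal J$. Integrating a $p$-th finite difference and using (S1.1) gives
$$\int_J|\mathfrak f(\cdot,\eta)-\mathfrak f(\cdot,\eta')|\ge c'|J|^r|\eta-\eta'|$$
for short intervals $J$. Suppose both pieces adjacent to the knot have length at least $1/\log n$. Then their parameters are within $C(\log n)^r\|\hat f_n-f_0\|_{L^1}=o(1/\log n)$ of the same true parameter. So the knot is discarded. The last claim follows from Theorem 3.1(i). □

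## S2 Proof of Theorem 3.3

We use Lemma S1.5, the almost sure representation and (S1.7), all with $\nu=d$.

(i) Take $e_h=e_{d+1,h}\in U_h^+$ at $\tau_1$, with $p=m$. Its multiples are simple. The construction in Lemma S1.4 and optimization over the multiple give $\liminf G_n\ge Z(w_h)^2$, where $w_h=\Phi e_h/\|\Phi e_h\|$.

By Lemma S1.3(a), $\Phi e_h$ tends in the sense of distributions to a nonzero multiple of $\phi^{(d+1)}(\cdot-\tau_1)$. This limit has an atom inside $I$. Hence $\|\Phi e_h\|\to\infty$ and $w_h\to0$ weakly. By (Z), $G_n\to\infty$ almost surely.

(ii) Consider those $f\in\mathbf F_k$ that have a knot at every $\tau_j$. For them, the interval $J_{\tau_j,n}$ in the proof of Lemma S1.2 consists of $\ell(\tau_j)$ short pieces, each within one true segment. The pattern there is $r\ell(\tau_j)-1$. So all patterns are at most $rm-1=d$. Since the kernel is determining, that proof gives $\|f-f_0\|_*\le K\|\Phi(f-f_0)\|$ on this subclass.

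Suppose $\sqrt nE_n$ is bounded along a subsequence. Moving each $\hat\tau_j$ to $\tau_j$ changes $\hat u_n$ by $O(1)$ in $L^1$. Hence $\|\hat u_n\|_*\le K\|\Phi\hat u_n\|+O(1)$. By (S1.7), $G_n$ is then bounded above, which contradicts (i). □

## S3 Proof of Proposition 4.1

(a) Part 1 of C($\nu$) is immediate. Let $\mathcal E$ consist of the functions $\chi/s$, with $\chi$ smooth and supported inside $I$. Then $\Phi^*\mathcal E\subset C^\infty$. A distribution $v$ annihilates $\Phi^*\mathcal E$ only if $\phi*v=0$ inside $I$. This gives parts 2 and 3.

(b) If $\phi$ is analytic, so is $\phi*v$, which therefore vanishes everywhere. The product of the two Fourier transforms is then zero. That of $v$ is entire, so $v=0$. For the other two kernels, apply $\partial_x^{d+1}$ or $1-\partial_x^2$ to $\phi*v$.

(c) Take $\mathcal E=\mathcal H$, and let $v\in(C^{\nu+1})^*$ satisfy $\Phi v=0$. By analyticity, $v(y^j)=0$ whenever $\alpha_j\ne0$. The function $z\mapsto(1+z)^{-\nu-1}v((y/b)^z)$ is bounded and holomorphic for $\operatorname{Re}z>0$. Its zeros violate the Blaschke condition, so it vanishes identically. Thus $v$ annihilates all polynomials, and $v=0$. □

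## S4 Proof of Theorem 5.1

### S4.1 Preliminaries

Rescale so that $\sigma=1$. Put $p=d+1$, $L=\log n$, $h_n=(L/n)^{1/(2p+1)}$ and
$$Z_n(g)=n^{-1/2}\sum_i\varepsilon_ig(x_i),\qquad Q(g)=2Z_n(g)-\|g\|_n^2 .$$
The *anchors* are $0,a,b,1$ and the points of $\mathcal J$. For an interval $S$, let $D(S)$ be its distance from the anchors. Put $\bar S=|S|+1/n$ and $\Omega(S)=\bar S^{-1/2}\sup_J|Z_n(\mathbf 1_J)|$, where $J$ runs over the subintervals of $S$.

Outside an event of probability at most $Ce^{-cK}$, all intervals satisfy
$$\Omega(S)^2\le K+C\log(1+D(S)/\bar S)+C\log\log(8/\bar S).\tag{S4.1}$$
To see this, cover the intervals with $\bar S\asymp2^{-i}$ by a grid of overlapping intervals of comparable length, numbered $l=1,2,\dots$ from each anchor. By Lévy's inequality, $\Omega$ has a uniformly subgaussian tail on these. A union bound with thresholds $cK+C\log l+C\log(i+2)$ for $\Omega^2$ gives (S4.1). We fix a large $K$ and work on this event. For large $n$ it implies $\Omega^2\le CL$.

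If $g$ has boundedly many monotone pieces and vanishes off $S$, summation by parts gives
$$|Z_n(g)|\le C\|g\|_\infty\bar S^{1/2}\Omega(S),\qquad \big|\|g\|_n^2-\|g\|^2\big|\le C\|g\|_\infty^2/n.\tag{S4.2}$$

For $f\in\mathbf F_k$, the function $g=\sqrt n\,\Phi(f-f_0)$ is a spline of degree $p$, with $g^{(p)}=\sqrt n(f-f_0)$ on $[a,b]$. Its knots are the anchors and the knots of $f$. We count each once, except for $0$ and $1$, which have multiplicity $p+1$.

Expand $g=\sum_ic_iB_i$ in the B-splines that sum to one, with supports $S_i$. By de Boor's stability theorem, $|c_i|\le C\|g\|_\infty$ and $|c_i||S_i|^{1/2}\le C\|g\|$, where $C$ depends only on $p$ (DeVore and Lorentz, 1993, Chapter 5). Since $\|g\|_\infty\le C\sqrt n$,
$$|Z_n(g)|\le C\sum_iw_i\Omega(S_i),\qquad w_i:=|c_i|\bar S_i^{1/2}\le C(\|g\|+1).\tag{S4.3}$$

The estimator maximizes $Q(g)$ up to $o_P(1)$, so we may assume $Q(g)\ge-1$ for it. It then satisfies
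$$\|g\|^2\le CL,\qquad\|g\|_\infty^2\le CL/h_n,\qquad E_n\le Ch_n.\tag{S4.4}$$
The first bound follows from (S4.2) and (S4.3). The second follows from $\|g\|_\infty\le C(h^{-1/2}\|g\|+h^p\|g^{(p)}\|_\infty)$ with $h=h_n$. For the third, suppose no fitted knot lies within a small distance $h$ of $\tau_j$. There $g$ is a polynomial plus a fixed nonzero multiple of $\sqrt n(x-\tau_j)_+^p$, so $\|g\|^2\ge cnh^{2p+1}$.

### S4.2 Proof of part (i)

Here $p=1$. We use the logarithmic time change of Darling and Erdős (1956). Realize the errors as scaled increments of a Brownian motion, and let $Z$ be its Wiener integral. By Lévy's modulus of continuity, $|Z_n(g)-Z(g)|\le C\|g\|_\infty\sqrt{L/n}$ for all $g$ as in (S4.2), with probability tending to one.

Let $\Delta_{j,h}$ be the function $1-(x-\tau_j)/h$ between $\tau_j$ and $\tau_j+h$, extended by zero and normalized in $L^2$. For large $u$, the processes $X_{j,\pm}(u)=Z(\Delta_{j,\pm e^{-u}})$ are independent and stationary. Their correlation function is
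$$\tfrac32e^{-|u|/2}-\tfrac12e^{-3|u|/2}=1-\tfrac38u^2+o(u^2)\qquad(u\to0).$$
For a standard stationary Gaussian process with such an expansion and exponentially decaying correlation, $\max_{[0,T]}X^2-2\log T$ has a Gumbel limit (Leadbetter, Lindgren, and Rootzén, 1983, Theorems 8.2.7 and 11.1.5).

Put $l=(\log L)^2$ and $\mathcal U=[l,L/3-l]$. The maximum $X^*$ of $X_{j,\pm}(u)^2$ over $j$, the sign and $u\in\mathcal U$ is thus $2\log L+O_P(1)$.

*Step 1: scales in $\mathcal U$.* Let $\mathcal S$ be the image under $\Phi$ of the span of the $\delta_{\tau_i}$ and the step functions with knots in $\mathcal J$.

Consider an $f$ with $\|g\|^2\le CL$. Suppose it has knots $t_i$ within $Ch_n$ of the $\tau_i$, and an extra knot $\tau_j\pm H$, where $H=e^{-u}$ and $u\in\mathcal U$. Extend the linear pieces of $g$ across the short intervals between $t_i$ and $\tau_i$, up to $\tau_i$. This produces a function
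$$\bar g=e+\lambda\Delta_{j,\pm H},\qquad e\in\mathcal S,$$
whose jump at $\tau_i$ is
$$[\bar g](\tau_i)=-\sqrt n\,[f](t_i)\,(t_i-\tau_i).\tag{S4.5}$$
The pieces of $\bar g$ have length at least $H$, and $h_n/H\to0$. Hence $\|\bar g\|^2\le CL$ and $\|g\|_\infty^2\le\|\bar g\|_\infty^2\le CL/H$. The slopes of $\bar g$ are $O(\sqrt{L/H^3})=o(\sqrt n)$, so $[f](t_i)\to[f_0](\tau_i)\ne0$.

Conversely, every such $\bar g$ with $\|\bar g\|^2\le CL$ arises from some $f\in\mathbf F_k$. Its slopes determine admissible levels, and (S4.5) determines knots with $t_i-\tau_i=o(h_n)$.

By (S4.2), $|Q(g)-Q(\bar g)|\le CL\sqrt{h_n/H}=o(1)$. Also $|\langle e,\lambda\Delta_{j,\pm H}\rangle|\le CL\sqrt H=o(1)$. Let $\hat e\in\mathcal S$ represent $Z$ on $\mathcal S$. Then, uniformly,
$$Q(g)=\|\hat e\|^2+X_{j,\pm}(u)^2-\|e-\hat e\|^2-(\lambda-X_{j,\pm}(u))^2+o_P(1).\tag{S4.6}$$
In particular, the estimator has $Q(g)\ge\|\hat e\|^2+X^*-o_P(1)$.

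*Step 2: the other scales.* Let $H=e^{-\hat u}$ be the distance from the extra knot of the estimator to the nearest $\tau_j$. All supports $S_i$ have length at least $c$, except possibly the support $S_0$ spanned by $\tau_j$, $\hat\tau_j$ and the extra knot. It has $H\le|S_0|\le2H$. Suppose $\hat u\notin\mathcal U$. There are three cases.

- If $H>e^{-l}$, then $\Omega(S_0)^2=O(\log l)$ by (S4.1).
- If $|S_0|<n^{-1/3}e^{-l}$, then $w_0\Omega(S_0)=o(1)$ by (S4.4).
- Otherwise $S_0$ contains $\tau_j$ and belongs to one of $O(l)$ dyadic scales. A union bound gives $\Omega(S_0)^2=O_P(\log l)$.

In each case (S4.3) gives $Q(g)\le O_P(\log l)=o_P(\log L)$, contrary to Step 1. So $\hat u\in\mathcal U$ with probability tending to one.

*Step 3: the limit law.* By (S4.6), $\hat u$ attains $X^*$ up to $o_P(1)$. Moreover, $\|e\|=O_P(1)$ and $\lambda^2=(2+o_P(1))\log L$. By (S4.5),
$$-\log E_n/L=\tfrac12-\hat u/(2L)+o_P(1).$$

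Split $\mathcal U$ into a fixed number $B$ of equal blocks, separated by gaps of length $l$. The maxima over the gaps are $O_P(\log l)$. In a block ending at $u_2$, discard the Brownian increments within $e^{-u_2-l}$ of $\mathcal J$. This changes the processes uniformly by $O_P(e^{-l/2})$, and it makes the block maxima independent.

After subtracting $2\log L$, the block maxima have a common continuous limit law. So $\hat u$ falls into each block with probability tending to $1/B$. Since $B$ is arbitrary, $\hat u/L$ is asymptotically uniform on $[0,1/3]$. □

### S4.3 Proof of part (ii)

Here $m=p+2$. A *bump* is a multiple $\gamma$ of a B-spline with $p+2$ distinct knots inside one true segment, such that $f_0+n^{-1/2}\gamma^{(p)}$ takes values in $\Psi$. This last function lies in $\mathbf F_k$. Let $A(J)$ be the supremum of $Q$ over the bumps supported in $J$, and put $A=A([a,b])$. The estimator has $Q(g)\ge A-o_P(1)$.

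There are $cn^{1/(4p+2)}$ disjoint B-splines with equidistant knots and width $n^{-1/(4p+2)}$. Their multiples of norm at most $cn^{1/4}$ are bumps. Their normalized noise terms are independent standard normal variables. Hence $A\ge2\alpha_0L$ with probability tending to one, for a constant $\alpha_0>0$.

*Step 1: the extra knots form one bump.* By (S4.3), some index, say $0$, has $w_0\Omega(S_0)\ge cL$. Both factors are at most $C\sqrt L$, so both are at least $c\sqrt L$. Now (S4.4) gives $|S_0|\ge ch_n$, and (S4.1) gives
$$D:=D(S_0)\ge n^\alpha|S_0|$$
for a constant $\alpha>0$. Since $E_n\le Ch_n$, the knots of $B_0$ are exactly the $m$ extra knots.

Every other support contains an anchor or some $\hat\tau_j$. It also contains a knot of $B_0$ or a knot attached to a different anchor. So $|S_i|\ge cD$ and $D(S_i)\le Ch_n$. Consequently, for $i\ne0$,
$$\Omega(S_i)^2\le\Lambda:=K+C\log\log(8/D),\qquad |c_i|\le Cn^{-\alpha/2}|c_0| .$$

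We claim that $|B_i^{(p)}|\le2^p|B_0^{(p)}|$ on $S_0$. On a knot interval $J_1\subset S_0$, the differentiation formula for B-splines gives
$$|B_i^{(p)}|=p!\sum\prod_{l=1}^p|J_l|^{-1}.$$
The sum is over the at most $2^p$ chains $J_1\subset\dots\subset J_{p+1}=S_i$ that add one adjacent knot at each step. No cancellation occurs, because the sign of a term depends only on the number of steps to the left. Once a chain leaves $S_0$, its intervals are longer than $S_0$. Continuing it inside $S_0$ instead gives a chain for $B_0$ whose product is no smaller. This proves the claim.

Put $\eta=Cn^{-\alpha/2}$ with $C$ large. By the claim, $(1-\eta)c_0B_0^{(p)}$ lies between $0$ and $g^{(p)}$. So $(1-\eta)c_0B_0$ is a bump. Put $\tilde g=g-c_0B_0$. The cost of the factor $1-\eta$ and the cross term $\langle\tilde g,c_0B_0\rangle_n$ are both $O(\eta L)=o(1)$. Applying stability to $\tilde g$, we obtain
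$$A-1\le A(J)+C\sqrt\Lambda\,\|\tilde g\|-\|\tilde g\|^2\qquad\text{for every }J\supset S_0.\tag{S4.7}$$

*Step 2: a tail comparison.* We need a multiplicative analogue of the anti-concentration bounds for Gaussian maxima in Chernozhukov, Chetverikov, and Kato (2015). Let $\mathcal O_J$ be the event that $\Omega(S)^2\le CL$ for all $S\subset J$. We claim that, for $x\ge\alpha_0L$ and $0<\kappa\le L$,
$$\Pr(A(J)\ge x,\ \mathcal O_J)\le e^{C\kappa}\Pr(A(J)>x+\kappa).\tag{S4.8}$$

As a function of the vector $z$ of errors in $J$, we have $A(J)=\max_\gamma(2z^\top\gamma-|\gamma|^2)$. The maximum is over the closure of the set of sampled bumps, divided by $\sqrt n$. Let $\gamma(z)$ be a measurable maximizer. On the event on the left of (S4.8), the bounds (S4.2) and (S4.3) give $z^\top\gamma(z)\le C\sqrt L(|\gamma(z)|+1)$. Hence
$$cL\le|\gamma(z)|^2\le CL,\qquad z^\top\gamma(z)\le CL.$$

Put $Tz=z+\kappa\gamma(z)/(cL)$. Adding the optimality inequalities at $z$ and $z'$ gives $(z-z')^\top(\gamma(z)-\gamma(z'))\ge0$. So $|Tz-Tz'|\ge|z-z'|$, and $T$ is injective and does not decrease Lebesgue measure. On our event, $T$ raises $A(J)$ by at least $2\kappa$ and lowers the Gaussian density by a factor of at most $e^{C\kappa}$. This proves (S4.8).

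*Step 3: the bump avoids the anchors.* Suppose $2^{-i}<D\le2^{-i+1}$ with $i$ large. Note that $i\le CL$. Then $S_0$ lies in a one-sided open neighbourhood $J$ of an anchor, of length $2^{-i+2}$. By (S4.7), $A(J)\ge A-\kappa_i$, where $\kappa_i=C(K+\log i)$.

The same true segment contains $c2^i$ disjoint translates of $J$ by multiples of $1/n$, including $J$ itself. Their values of $A(\cdot)$ are i.i.d. Let $A'$ be the largest value among the translates other than $J$. Then $A(J)\ge\max(A'-\kappa_i,\alpha_0L)$.

Condition on $A'$ and apply (S4.8). The probability of this event together with $\mathcal O_J$ is at most
$$e^{C\kappa_i}\Pr(A(J)>A')\le Ce^{CK}i^C2^{-i}.$$
The bound is summable in $i$ and does not depend on $n$. Hence $1/D=O_P(1)$. Since $A(J)\le A$, (S4.7) now gives $\|\tilde g\|=O_P(1)$.

Within distance $cD$ of $\tau_j$ we have $g=\tilde g$, and the only knots are $\tau_j$ and $\hat\tau_j$. The polynomials to the left and right of these two knots therefore have coefficients $O_P(1)$. Their difference is
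$$\frac{\sqrt n}{p!}\Big([\hat f_n](\hat\tau_j)(x-\hat\tau_j)^p-[f_0](\tau_j)(x-\tau_j)^p\Big).$$
In its expansion about $\hat\tau_j$, the coefficient of $(x-\hat\tau_j)^{p-1}$ is a fixed nonzero multiple of $\sqrt n(\hat\tau_j-\tau_j)$. Thus $E_n=O_P(n^{-1/2})$. □
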